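\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,mathrsfs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}

\begin{document}

\title[Freeness with mirror-symmetric kernels]{Freeness of Wigner integrals with mirror-symmetric kernels: a contraction criterion and its threshold at order four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the freeness of multiple Wigner integrals whose kernels are mirror-symmetric but not necessarily symmetric. For two integrals of order at most four, we prove that freeness is equivalent to the absence of correlation between their even powers, and to the vanishing of the contractions between the kernels of their powers. The same holds for the asymptotic freeness of $L^2$-bounded sequences, and it holds in all orders when one of the two sequences has order one or a semicircular limit. The range of orders is optimal: the contraction condition characterizes asymptotic freeness for the orders $(n,m)$ if and only if $\max(n,m)\le4$ or $\min(n,m)=1$, and for $n,m\ge5$ it is violated by a fixed pair of free integrals. We also show that no fixed finite set of mixed moments characterizes freeness for the orders $(3,1)$, and that two free finite sums of Wigner integrals can have the same leading kernel.
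\end{abstract}
\maketitle

\section{Introduction}

The independence of two random variables is in general an infinite family of identities. On Wiener chaos, this family collapses to a single one.

\begin{theorem}[\"Ust\"unel and Zakai \cite{UZ}, 1989; Rosi\'nski and Samorodnitsky \cite{RS}, 1999]\label{t:UZ}
Two multiple Wiener-It\^o integrals are independent if and only if the first contraction of their symmetric kernels vanishes, and if and only if their squares are uncorrelated.
\end{theorem}

A version for sequences is due to Nourdin and Rosi\'nski \cite{NR}. In free probability, the counterparts of Wiener-It\^o integrals are the Wigner integrals $I_n(f)$ of Biane and Speicher \cite{BS}, and the following analogue is known.

\begin{theorem}[Bourguin and Nourdin \cite{BN}, 2017]\label{t:BN}
If $f$ and $g$ are fully symmetric, then $I_n(f)$ and $I_m(g)$ are free if and only if $f\cont{1}g=0$, and if and only if their squares are uncorrelated.
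\end{theorem}

An asymptotic version is also proved in \cite{BN}. The contraction criterion is stated in \cite[Proposition 2.1]{BB} as well, where it is attributed to a preprint of Nourdin and Rosi\'nski.

Symmetry costs nothing in Theorem \ref{t:UZ}, because a Wiener-It\^o integral only depends on the symmetrization of its kernel. In Theorem \ref{t:BN} it is a severe restriction, since a self-adjoint Wigner integral merely has a mirror-symmetric kernel. For such kernels, the results known to us are the following.

In \cite{BN}, two integrals of order three are exhibited which satisfy $f\cont{1}g=0$ and are not free. It is also shown that freeness holds if the first contraction vanishes after every permutation of the variables of $f$ and $g$. This condition is not necessary: by \cite{NS96}, $s_1s_2s_1$ and $s_2$ are free when $s_1,s_2$ are free semicircular variables.

In \cite{HNY,Le,CGL}, the freeness of a linear and a quadratic form is studied, and \cite{Mu} contains a free version of Craig's theorem on pairs of quadratic forms.

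In \cite{NPS}, the joint limit of sequences of Wigner integrals is identified when each of them has a semicircular limit.

The purpose of this paper is to find the contraction criterion for mirror-symmetric kernels and to determine the orders for which it is valid. Write $F=I_n(f)$ and $G=I_m(g)$, and let $[X]_j$ be the kernel of order $j$ in the chaos expansion of $X$. In a power of $F$, the first variables of a copy of $f$ can be absorbed by the preceding factors. An interior variable of $f$ then comes to the front, where it can be contracted with $G$. This leads to the kernels
\[
[F^k]_j\cont{j}f,\qquad k\ge0,\quad 0\le j<n,
\]
which we call \emph{exposed}. Our criterion asks that $\xi^*\cont{1}\eta=0$ for all exposed kernels $\xi$ of $F$ and $\eta$ of $G$. For sequences, it asks that $\xi^*\cont{r}\eta\to0$ for every $r\ge1$.

Our first group of results shows that this criterion always implies freeness, and that for $n,m\le4$ it is equivalent both to freeness and to
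\[
\Cov(F^{2k},G^{2l})=0\qquad\text{for all }k,l\ge1
\]
(Theorem \ref{t:main} and Corollary \ref{c:fixed}). The theorem covers $L^2$-bounded sequences, and it holds in all orders if $G$ has order one or a semicircular limit. One consequence is that pairwise free integrals of order at most four are jointly free. In contrast with Theorems \ref{t:UZ} and \ref{t:BN}, infinitely many moment conditions are needed, already for $(n,m)=(3,1)$ (Theorem \ref{t:infinite}).

Our second group of results shows that four is the true threshold. For all $n,m\ge5$ we construct free integrals that violate the criterion, and for all $n\ge5$ and $m\ge2$ we construct asymptotically free sequences that violate it (Theorem \ref{t:sharp}). Hence the criterion characterizes asymptotic freeness exactly when $\max(n,m)\le4$ or $\min(n,m)=1$. For finite sums of integrals, freeness does not even prevent the two leading kernels from being equal (Theorem \ref{t:sums}).

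We do not obtain a characterization of freeness in all orders. In particular, we leave open whether the covariance condition always implies freeness, and whether the contraction criterion is necessary for \emph{fixed} kernels when $2\le m\le4<n$. Free Poisson integrals are not considered.

Section 2 fixes the notation. Section 3 contains the characterizations, and Section 4 the counterexamples from order five on. Sums of integrals are treated in Section 5. Three auxiliary lemmas are proved in Section 6.

\section{Preliminaries}

\subsection{Wigner integrals}
We refer to \cite{NS,VDN} for free probability and to \cite{BS,KNPS} for Wigner integrals. Let $(\mathscr A,\varphi)$ be the tracial $W^*$-probability space generated by a free Brownian motion. We put $\langle X,Y\rangle=\varphi(Y^*X)$ and $\Cov(X,Y)=\varphi(XY)-\varphi(X)\varphi(Y)$.

A \emph{kernel} of order $n$ is an element of $L^2(\R_+^n;\mathbb C)$. Its adjoint is $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$, and $f$ is \emph{mirror-symmetric} if $f=f^*$. For kernels $f,g$ of orders $n,m$ and $0\le r\le n\wedge m$, set
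\[
(f\cont{r}g)(\mathbf t,\mathbf t')=\int_{\R_+^r}f(\mathbf t,s_1,\dots,s_r)\,g(s_r,\dots,s_1,\mathbf t')\,ds_1\cdots ds_r .
\]
Then $\norm{f\cont{r}g}\le\norm f\norm g$. The Wigner integral $I(f)=I_n(f)$ is a bounded operator with adjoint $I(f^*)$. Each $X\in L^2(\mathscr A,\varphi)$ has an orthogonal expansion $X=\sum_jI_j([X]_j)$, with $[X]_0=\varphi(X)$ and $\norm X_2^2=\sum_j\norm{[X]_j}^2$. The product formula is
\begin{equation}\label{e:product}
I(f)I(g)=\sum_{r=0}^{n\wedge m}I(f\cont{r}g).
\end{equation}
Applying it to $\norm{I(f^*)I(g)}_2^2$ gives, for arbitrary kernels, the identity on which \cite{BN} rests:
\begin{equation}\label{e:cov}
\Cov\big(I(f)I(f)^*,I(g)I(g)^*\big)=\sum_{r\ge1}\norm{f^*\cont{r}g}^2 .
\end{equation}

Iterating \eqref{e:product} yields the \emph{diagram formula}
\begin{equation}\label{e:diagram}
I(f_1)\cdots I(f_k)=\sum_\pi I(f_\pi).
\end{equation}
Here the variables of $f_1\otimes\dots\otimes f_k$ are placed on a line. The sum runs over their non-crossing partial pairings $\pi$ in which no pair lies within a single kernel and no pair encloses an unpaired variable. The kernel $f_\pi$ is obtained by identifying and integrating the paired variables. In particular, the order of every nonzero kernel of the product has the parity of the sum of the orders of the $f_i$.

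\subsection{Sequences and blocks}
Kernels may depend on a parameter $N\to\infty$, which we omit. \emph{Their orders are always fixed and their norms are bounded in $N$.} Limits are taken in $L^2$.

A \emph{block} is a finite family of Wigner integrals of positive orders with mirror-symmetric kernels. A \emph{word} of a block is a product of its members, the empty word being $1$. Several blocks are \emph{asymptotically free} if
\[
\varphi\big((P_1-\varphi(P_1))\cdots(P_k-\varphi(P_k))\big)\to0
\]
whenever each $P_i$ is a fixed polynomial in the members of one block, and consecutive $P_i$ use different blocks. If the blocks converge jointly in law, this means that their limits are free. If they do not depend on $N$, it means that they are free.

\subsection{Semicircular and circular letters}\label{s:letters}
Our examples are built on finite orthonormal subsets of $L^2(\R_+)$ that are closed under complex conjugation. We identify an element $e$ of such a set with $I_1(e)$ and call it a \emph{letter}. A letter is a standard semicircular variable if $e=\bar e$, and a standard circular variable with adjoint $e^*=I_1(\bar e)$ otherwise. A nonzero non-commutative polynomial in the letters is a nonzero operator, as its leading kernel shows.

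Let $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$ be the Chebyshev polynomials. Then $U_k(s)=I_k(s^{\otimes k})$ for a semicircular letter $s$, and $c^k=I_k(c^{\otimes k})$ for a circular letter $c$.

For a letter $e$, define an operator $D_e$ of norm one on $L^2(\mathscr A,\varphi)$ by $D_e1=0$ and $D_eI_n(f)=I_{n-1}(\bar e\cont{1}f)$. For every monomial $Q$ in the letters,
\begin{equation}\label{e:SD}
\varphi(Qe)=\sum_{Q=Q_1e^*Q_2}\varphi(Q_1)\varphi(Q_2),\qquad
D_eQ=\sum_{Q=Q_1eQ_2}\varphi(Q_1)\,Q_2 .
\end{equation}
Both formulas follow from \eqref{e:diagram}, by locating the partner of the last letter, respectively the first unpaired letter.

A \emph{charge} is a real function $\chi$ on the letters with $\chi(e^*)=-\chi(e)$, extended additively to monomials. Since every pair in a nonzero diagram is neutral, the kernels of monomials of different charges are orthogonal. In particular, a monomial of nonzero charge has trace zero.

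Finally, call a polynomial \emph{non-negative} if its kernels have non-negative coordinates in the basis of tensor products of letters. By \eqref{e:product}, products of non-negative polynomials are non-negative.

\section{Characterizations of freeness and asymptotic freeness}

\subsection{A sufficient condition in terms of contractions}

\begin{definition}
Let $u,v$ be kernels of orders $i,j\ge1$.
\begin{enumerate}[1.]
\item The kernels $u$ and $v$ are \emph{separated} if $u^*\cont{r}v\to0$ for $r=1,\dots,i\wedge j$. This relation is symmetric.
\item A kernel \emph{begins with} $u$ if it has the form $u\cont{q}h$ with $0\le q<i$. The kernel $h$ may have order zero.
\item An \emph{exposed kernel of level $k\ge1$} of a block $\bF$ is a kernel $[V]_q\cont{q}f$, where $V$ is a word of $\bF$ of length $k-1$, $I_n(f)\in\bF$ and $0\le q<n$.
\end{enumerate}
\end{definition}

We will use Lemma \ref{l:stable} repeatedly: if $u$ and $v$ are separated, then any kernel beginning with $u$ is separated from any kernel beginning with $v$.

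Let $W=F_1\cdots F_k$ be a word, with $F_a=I_{n_a}(f_a)$. Sort the diagrams in \eqref{e:diagram} by the first factor $F_a$ that has an unpaired variable. No pair passes over this variable, so
\begin{equation}\label{e:first}
W-\varphi(W)=\sum_{a=1}^k\ \sum_{j+q<n_a}\ \sum_{i\ge q}
I\Big(\big([F_1\cdots F_{a-1}]_j\cont{j}f_a\big)\cont{q}[F_{a+1}\cdots F_k]_i\Big).
\end{equation}

\begin{proposition}\label{p:suff}
For two blocks $\bF$ and $\bG$ of arbitrary orders, the following are equivalent.
\begin{enumerate}
\item[\rm(C)] For all words $W$ of $\bF$ and $Z$ of $\bG$, and all $1\le r\le i\wedge j$, one has $[W]_i\cont{r}[Z]_j\to0$.
\item[\rm(C$'$)] Every exposed kernel of $\bF$ is separated from every exposed kernel of $\bG$.
\end{enumerate}
Blocks that satisfy {\rm(C)} pairwise are jointly asymptotically free.
\end{proposition}

\begin{proof}
The adjoint of a word is a word, so (C) says that $[W]_i$ and $[Z]_j$ are separated for all $i,j\ge1$. Fix a kernel $v$. If $v$ is separated from all exposed kernels of a block, then \eqref{e:first} shows that it is separated from all kernels of positive order of its words.

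The converse follows by induction on the level. Indeed, the terms $a=k$ in \eqref{e:first} are the exposed kernels $[F_1\cdots F_{k-1}]_j\cont{j}f_k$, which have distinct orders, and all other terms begin with an exposed kernel of lower level. Applying this equivalence to each block in turn shows that (C) and (C$'$) are equivalent.

Now let $A_1,\dots,A_k$ be centered polynomials, each in one block, with consecutive blocks different. We claim that
\[
A_1\cdots A_k=\sum_{j_1,\dots,j_k\ge1}I\big([A_1]_{j_1}\otimes\dots\otimes[A_k]_{j_k}\big)+o(1).
\]
Assume this for $A_2\cdots A_k$ and multiply by $A_1$. The error has bounded order, so it remains $o(1)$ by \eqref{e:product}. The kernel $[A_2]_{j_2}\otimes\dots\otimes[A_k]_{j_k}$ begins with $[A_2]_{j_2}$, and is therefore separated from $[A_1^*]_{j_1}$. Hence only the terms $r=0$ of \eqref{e:product} survive. This proves the claim, and we conclude by applying $\varphi$.
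\end{proof}

\subsection{Characterization in terms of contractions and covariances}

We say that a block has \emph{low order} if all its orders are at most $3$, or if they all belong to $\{2,4\}$. A single integral of order at most four is a block of low order.

\begin{theorem}\label{t:main}
Let $\bF$ and $\bG$ be blocks, with fixed orders and bounded kernels. Assume one of the following:
\begin{enumerate}[\rm(a)]
\item both blocks have low order;
\item $\bF$ is arbitrary, and $\bG$ is a single integral that has order one or converges in law to a semicircular distribution.
\end{enumerate}
Then the following assertions are equivalent.
\begin{enumerate}[\rm(i)]
\item $\bF$ and $\bG$ are asymptotically free.
\item $\Cov(WW^*,ZZ^*)\to0$ for all words $W$ of $\bF$ and $Z$ of $\bG$.
\item Condition {\rm(C)} holds.
\end{enumerate}
\end{theorem}

The low order assumption enters only through the next lemma.

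\begin{lemma}\label{l:square}
Let $\bF$ have low order, and let $\xi=[V]_j\cont{j}f$ be an exposed kernel of level $k$, with $j\ge1$ if $k\ge2$. Put $W=VI(f)$. Then $WW^*-I(\xi)I(\xi)^*$ is a constant plus a finite sum of integrals $I(u)$, where $u$ or $u^*$ begins with an exposed kernel of level less than $k$.
\end{lemma}

\begin{proof}
If $k=1$, then $W=I(\xi)$. Let $k\ge2$ and write $WW^*=F_1\cdots F_{2k}$, with $F_a=I_{n_a}(f_a)$.

Consider a diagram with at least one unpaired variable. Let $a\le b$ be the indices of the first and last factors having such a variable. Let $j_1$ be the number of variables of $f_a$ paired to the left, and $j_2$ the number of variables of $f_b$ paired to the right. Group together the diagrams that have the same $a,b,j_1,j_2$ and the same pairs between the first and last unpaired variables. The sum over a group is a kernel $u$ such that $u$ and $u^*$ begin respectively with
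\[
[F_1\cdots F_{a-1}]_{j_1}\cont{j_1}f_a\qquad\text{and}\qquad[F_{2k}\cdots F_{b+1}]_{j_2}\cont{j_2}f_b .
\]
These exposed kernels have levels $a$ and $2k+1-b$. If $j_1=0$, then $u$ begins with $f_a$, which has level one. The case $j_2=0$ is similar. So assume that $j_1,j_2\ge1$.

Suppose that $a=b$. The order $n_a-j_1-j_2$ of $u$ is positive, and it is even because $WW^*$ has even total order. Thus $n_a=4$ and $j_1=j_2=1$. But then all orders in $\bF$ are even, so $[F_1\cdots F_{a-1}]_1=0$ and $u=0$.

Suppose that $a<b$. The two levels add up to at most $2k$, so one of them is less than $k$ unless $a=k$ and $b=k+1$. In that case
\[
u=\big([V]_{j_1}\cont{j_1}f\big)\cont{q}\big([V]_{j_2}\cont{j_2}f\big)^* .
\]
Let $n$ be the order of $f$. Since $\bF$ has low order, at most one integer in $\{1,\dots,n-1\}$ has the parity of the total order of $V$. We may assume that $j$ is this integer, as $\xi$ is otherwise identically zero and will never be used. Then $j_1=j_2=j$, and the remaining groups contribute
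\[
\sum_{q<n-j}I(\xi\cont{q}\xi^*)=I(\xi)I(\xi)^*-\norm\xi^2.\qedhere
\]
\end{proof}

In accordance with the last step, Lemma \ref{l:square} is understood to concern exposed kernels that are not identically zero.

\begin{proof}[Proof of Theorem \ref{t:main}]
Clearly (i) implies (ii), and (iii) implies (i) by Proposition \ref{p:suff}. Assume (ii).

\emph{Case} (a). Suppose that (C$'$) fails. Choose an exposed kernel $\xi$ of $\bF$, of minimal level $k$, that is not separated from some exposed kernel of $\bG$. Then choose an exposed kernel $\eta$ of $\bG$, of minimal level $l$, that is not separated from $\xi$. Neither kernel is identically zero. An exposed kernel $[V]_0\cont{0}f$ is a bounded multiple of one of level one. By minimality, Lemma \ref{l:square} therefore applies to $\xi$ and $\eta$. Let $W$ and $Z$ be the corresponding words.

Let $u$ be one of the error kernels for $WW^*$, of order $i$. By \eqref{e:first}, $[ZZ^*]_i$ is a sum of kernels beginning with exposed kernels of $\bG$. By the minimality of $k$, it is separated from $u$ or from $u^*$. As it is mirror-symmetric, in both cases $\langle u,[ZZ^*]_i\rangle\to0$. Hence
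\[
\Cov(WW^*,ZZ^*)=\Cov\big(I(\xi)I(\xi)^*,ZZ^*\big)+o(1).
\]
The kernels of positive order of $I(\xi)I(\xi)^*$ are mirror-symmetric and begin with $\xi$. By the minimality of $l$, the same argument removes the error kernels for $ZZ^*$. With \eqref{e:cov}, we obtain
\[
\Cov(WW^*,ZZ^*)=\sum_{r\ge1}\norm{\xi^*\cont{r}\eta}^2+o(1).
\]
By (ii), $\xi$ and $\eta$ are separated, which is a contradiction.

\emph{Case} (b). Let $G=I_m(g)$ be the member of $\bG$. If $\norm g\to0$, then (C) is clear. Arguing along subsequences and rescaling, we may thus assume that $\norm g=1$. For $1\le r<m$, convergence to the semicircular law implies $g\cont{r}g\to0$ \cite[Theorems 1.3 and 1.6]{KNPS}. Hence, for every bounded kernel $u$ of order at least $r$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{e:partial}
\norm{g\cont{r}u}^2\le\norm{g\cont{m-r}g}\,\norm u^2\to0,\qquad1\le r<m.
\end{equation}

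Define an isometry $L$ of $L^2(\mathscr A,\varphi)$ by $LI(u)=I(g\otimes u)$. Then $L^*I(u)=I(g\cont{m}u)$, which is read as zero if $u$ has order less than $m$. By \eqref{e:product} and \eqref{e:partial}, we have $GX=(L+L^*)X+o(1)$ for every bounded sequence $X$ of bounded order. Moreover, $L^*L=1$ gives
\[
U_j(L+L^*)=\sum_{i=0}^jL^iL^{*(j-i)}
\]
by induction. In particular $\varphi(U_j(G))\to0$ for $j\ge1$. Since $U_{2j}$ is even, (ii) yields, for every word $W$ of $\bF$ and every $j\ge1$,
\[
\sum_{i=0}^{2j}\langle L^{*(2j-i)}W,L^{*i}W\rangle=\varphi\big(U_{2j}(G)WW^*\big)+o(1)\to0 .
\]
If $L^{*(j+1)}W\to0$, all terms with $i\ne j$ tend to zero, and so $L^{*j}W\to0$. As $L^{*j}W=0$ for large $j$, descending induction gives $L^*W\to0$.

Together with \eqref{e:partial}, this shows that $g$ is separated from every $[W]_i$ with $i\ge1$. Finally, $G^l=(L+L^*)^l1+o(1)$, and the kernels of $(L+L^*)^l1$ are multiples of tensor powers of $g$. This proves (C).
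\end{proof}

\begin{corollary}
Blocks of low order that are pairwise asymptotically free are jointly asymptotically free. In particular, pairwise free self-adjoint Wigner integrals of order at most four are jointly free.
\end{corollary}

\begin{proof}
Combine Theorem \ref{t:main} with the last assertion of Proposition \ref{p:suff}.
\end{proof}

\subsection{Fixed kernels and free Malliavin gradients}
Let $\nabla$ be the free gradient of \cite{BS}, and put $D_t=(\varphi\otimes\mathrm{id})\nabla_t$. Explicitly, $D_tI_n(f)=I_{n-1}(f(t,\cdot))$.

\begin{corollary}\label{c:fixed}
Let $F=I_n(f)$ and $G=I_m(g)$ have fixed mirror-symmetric kernels, with $\max(n,m)\le4$ or $\min(n,m)=1$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $F$ and $G$ are free.
\item $\Cov(F^{2k},G^{2l})=0$ for all $k,l\ge1$.
\item $\big([F^k]_i\cont{i}f\big)^*\cont{1}\big([G^l]_j\cont{j}g\big)=0$ for all $k,l\ge0$, $0\le i<n$ and $0\le j<m$.
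\item $\int_0^\infty(D_tF^k)^*\otimes D_tG^l\,dt=0$ for all $k,l\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a kernel $u$ of order $i$, let $K_u$ be the smallest closed subspace of $L^2(\R_+)$ such that $u\in K_u\otimes L^2(\R_+^{i-1})$. Then $u^*\cont{1}v=0$ if and only if $K_u\perp K_v$, and in that case $u^*\cont{r}v=0$ for all $r\ge1$. So (iii) is (C$'$). The orthogonal components of the integral in (iv) have kernels $[F^k]_i\cont{1}[G^l]_j$, so (iv) is (C). Now apply Theorem \ref{t:main}.
\end{proof}

\begin{remark}
For $n\le2$, parity shows that all exposed kernels are multiples of $f$. For $n,m\le2$, condition (iii) is thus $f\cont{1}g=0$. In the example of \cite{BN}, one has $f=e_1\otimes(e_1+e_2)\otimes e_1$ and $g=e_2\otimes(e_1+e_2)\otimes e_2$, with $e_1,e_2$ real and orthonormal. Here $[F^3]_1\cont{1}f$ is a positive multiple of $(e_1+e_2)\otimes e_1$, which is not separated from $g$.
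\end{remark}

\subsection{Infinitely many moments are needed}

\begin{theorem}\label{t:infinite}
For every $d\ge2$, there are self-adjoint Wigner integrals $F$ of order three and $G$ of order one that are not free, although all their mixed free cumulants of order at most $d$ vanish.
\end{theorem}

\begin{proof}
Take semicircular letters $s_1,\dots,s_d$. Put $T_0=U_3(s_1)$ and $T_i=s_is_{i+1}s_i$ for $1\le i<d$, and let
\[
F=T_0+\dots+T_{d-1},\qquad G=s_d .
\]
These polynomials are non-negative. Hence $\varphi(F^3s_1)\ge\varphi(T_0^3s_1)>0$, and \eqref{e:SD} gives $\varphi(F^{2k+1}s_{i+1})\ge\varphi(F^ks_i)^2$. It follows that $\varphi(F^kG)>0$ for $k=2^{d+1}-1$, so $F$ and $G$ are not free.

Next, the block $\{T_1,\dots,T_{d-1}\}$ is free from $G$. Indeed, a monomial with nonzero trace reduces to the identity in the free product of $d$ groups of order two generated by the $s_i$. In this group, every word $W$ of the block reduces to a word whose length is a multiple of three. Thus $\varphi(Ws_{d-1})=0$ for all such $W$. By \eqref{e:SD}, $D_{s_d}$ vanishes on all words of the block, and Lemma \ref{l:pingpong} applies.

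Expand a mixed cumulant of $F$ and $G$ of order at most $d$ by multilinearity. Each term contains $G$, contains some $T_i$, and omits some $T_j$. The family $\{T_i:i<j\}$ has no letter in common with $\{T_i:i>j\}\cup\{G\}$. So the term vanishes if it contains a $T_i$ with $i<j$. Otherwise it vanishes by the preceding paragraph.
\end{proof}

\section{Failure of the contraction criterion from order five on}

Condition (C) asks that each contraction vanish separately. However, contractions between kernels of different orders can cancel. If $c_1,c_2,p$ are circular letters, the two contractions in the product $(c_2-c_1p^*)^*(c_1+c_2p)$ are $p$ and $-p$. The element $c_1+c_2p$ does not belong to a single chaos, but we will hide it inside an integral of the form $Y_1c_1+Y_2c_2p+\cdots$. For this, the prefixes $Y_1$ and $Y_2$, which have different orders, must be absorbed with exactly the same weight by every power of the integral.

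\subsection{A linear relation between two chaoses}
Take distinct semicircular letters $s,t,t'$ and circular letters $w$ and $x_i,y_i,z_i,a_i,b_i$ for $i=1,2$, no two of them adjoint. Let $d\in\{1,2\}$ and $p=w^d$. Set $F=X+X^*$, where
\begin{align*}
X={}&\sum_{i=1}^2\Big(\sqrt2\,x_iU_3(s)a_i+x_isb_ip+tst\,y_ix_i^*+ts\,z_is\,x_i^*\Big)\\
&+s\,y_1U_3(s)+st\,z_2U_2(s)+(st+ts)U_3(t').
\end{align*}
If $d=2$, then $F$ is a self-adjoint Wigner integral of order five.

\begin{lemma}\label{l:relation}
Let $Y_1=(x_2-x_1)U_3(s)$ and $Y_2=x_1s$. Then $\varphi(F^kY_1)=\varphi(F^kY_2)$ for every $k\ge0$, and these numbers are not all zero.
\end{lemma}

\begin{proof}
We work with formal power series in $\lambda$, and abbreviate $U_j=U_j(s)$. Let
\[
R=\sum_{k\ge0}\lambda^kF^k,\qquad\gamma(A)=\lambda\varphi(RA),\qquad\ell_i(h)=\varphi(Rx_ih),
\]
where $h$ is a polynomial in $s$. Let $e$ be a circular letter such that $e^*$ does not occur in $P$. By traciality and \eqref{e:SD},
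\begin{equation}\label{e:SDR}
\varphi(RPeh)=\sum\gamma(PB)\,\varphi(RAh),
\end{equation}
where the sum runs over the terms $Ae^*B$ of $F$. Taking $e=x_i$ gives
\[
\ell_i(h)=\gamma(1)\Big(\sqrt2\,\varphi(Ra_i^*U_3h)+\varphi(Rp^*b_i^*sh)+\varphi(R\,tst\,y_ih)+\varphi(R\,ts\,z_ish)\Big).
\]
Apply \eqref{e:SDR} to the four terms, with $e=a_i^*,b_i^*,y_i,z_i$ respectively:
\begin{align*}
\varphi(Ra_i^*U_3h)&=\sqrt2\,\gamma(1)\,\ell_i(U_3^2h),\\
\varphi(Rp^*b_i^*sh)&=\gamma(p^*p)\,\ell_i(s^2h),\\
\varphi(R\,tst\,y_ih)&=\gamma(tst^2st)\,\ell_i(h)+\delta_{i1}\,\gamma(tsts)\,\varphi(RU_3h),\\
\varphi(R\,ts\,z_ish)&=\gamma(ts^2t)\,\ell_i(s^2h)+\delta_{i2}\,\gamma(tsts)\,\varphi(RU_2sh).
\end{align*}
Put $q_1=U_3$, $q_2=sU_2=U_3+s$, $\kappa=\gamma(1)\gamma(tsts)$ and
\[
\Theta=\gamma(1)\Big(2\gamma(1)U_3^2+\gamma(p^*p)s^2+\gamma(tst^2st)+\gamma(ts^2t)s^2\Big).
\]
We have shown that $\ell_i(h)=\ell_i(\Theta h)+\kappa\,\varphi(Rq_ih)$. The series $\Theta$ does not depend on $i$. It is divisible by $\lambda$, and its coefficients are polynomials in $s$. Iterating, we get
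\[
\ell_i(h)=\kappa\,\varphi\big(R\,(1-\Theta)^{-1}q_ih\big).
\]
Therefore $\ell_2(q_1)=\ell_1(q_2)$, that is, $\ell_2(U_3)-\ell_1(U_3)=\ell_1(s)$. This is the required identity.

The polynomial $F$ is non-negative, so no cancellation occurs in the formula for $\ell_1(s)$. The last term of $X$ gives $\varphi(F^2tsts)>0$, whence $\kappa\ne0$. Also, $\Theta$ contains the term $2\lambda^2U_3^2$, and $\varphi(U_3^3s)>0$. Thus $\ell_1(s)\ne0$.
\end{proof}

\subsection{Two free pairs}
Replace $a_1,a_2$ by the letters $a_0=(a_1+a_2)/\sqrt2$ and $c_1=(a_2-a_1)/\sqrt2$, and rename $b_1$ as $c_2$. The letters of $F$ other than $c_1,c_2,w$ and their adjoints will be called \emph{private}. Then
\begin{equation}\label{e:X}
X=Y_0+Y_1c_1+Y_2c_2p+x_2sb_2p,
\end{equation}
where $Y_0,Y_1,Y_2$ contain only private letters, and contain neither $b_2$ nor $b_2^*$. Write $F=\Phi(c_1,c_2,w)$. Let $\Phi'$ be the same polynomial built with a second set of private letters, and denote the corresponding objects by primes. Define
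\[
G_1=(c_2-c_1p^*)+(c_2-c_1p^*)^*,\qquad G_2=\Phi'(c_2,-c_1,w^*).
\]

\begin{proposition}\label{p:free}
For $d\in\{1,2\}$, the variable $F$ is free from $G_1$, and it is free from $G_2$.
\end{proposition}

\begin{proof}
Let $\rho_1=(1+p^*p)^{-1/2}$ and $\rho_2=(1+pp^*)^{-1/2}$, so that $\rho_2p=p\rho_1$. Set
\[
(e_1,e_2)=(c_1,c_2)\begin{pmatrix}\rho_1&-p^*\rho_2\\ p\rho_1&\rho_2\end{pmatrix}.
\]
The matrix is unitary. By Lemma \ref{l:rotation}, replacing $(c_1,c_2)$ by $(e_1,e_2)$ does not change the joint $*$-distribution of the letters. We may therefore regard $e_1,e_2$, $w$ and the private letters as our letters, and we use the operators $D_e$ associated with this new family. Since $c_1=e_1\rho_1-e_2p\rho_1$ and $c_2p=e_1\rho_1p^*p+e_2p\rho_1$, formula \eqref{e:X} becomes
\[
X=Y_0+Y_1e_1\rho_1+Y_2e_1\rho_1p^*p+(Y_2-Y_1)e_2p\rho_1+x_2sb_2p .
\]

We claim that $D_eF^k=0$ for all $k$ and all $e\in\{e_2,e_2^*,w\}$. To use \eqref{e:SD}, approximate $\rho_1$ in norm by polynomials in $p^*p$, and recall that $D_e$ is continuous. For $e=e_2$, Lemma \ref{l:relation} gives
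\[
D_{e_2}F^k=\sum_{i<k}\varphi\big(F^i(Y_2-Y_1)\big)\,p\rho_1F^{k-1-i}=0 .
\]
For the other two letters, give charge $d$ to $e_2$ and $b_2$, charge $-1$ to $w$, and charge zero to the letters unrelated to these. In a monomial of the approximation of $F^k$, charged letters occur only within the neutral groups
\[
e_2w^d,\quad b_2w^d,\quad w^{*d}w^d,\quad w^{*d}e_2^*,\quad w^{*d}b_2^* .
\]
The part of the monomial preceding an occurrence of $w$ or $e_2^*$ thus has positive charge, and its trace is zero. This proves the claim.

The substitution $(c_1,c_2,w)\mapsto(c_2,-c_1,w^*)$ maps $(e_1,e_2)$ to $(e_2,-e_1)$. The claim therefore gives $D_eG_2^l=0$ for $e\in\{e_1,e_1^*,w^*\}$. The same holds for $G_1=e_2\rho_2^{-1}+\rho_2^{-1}e_2^*$: it contains neither $e_1$ nor $e_1^*$, and it contains $w^*$ only within groups $w^dw^{*d}$, to which the charge argument applies. Each private letter occurs in only one of the two variables. Lemma \ref{l:pingpong} now gives the result.
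\end{proof}

\subsection{The exact range of the criterion}

\begin{theorem}\label{t:sharp}
\begin{enumerate}[\rm(i)]
\item For all $n,m\ge5$, there are free self-adjoint Wigner integrals of orders $n$ and $m$, with fixed kernels, that violate {\rm(C)}.
\item For all $n\ge5$ and $m\ge2$, there are $L^2$-bounded sequences of self-adjoint Wigner integrals of orders $n$ and $m$ that converge jointly in law to a free pair and violate {\rm(C)}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the integrals.} For (i), take $d=2$, $G=G_2$ and $m_0=5$. Then $F$ and $G$ are free integrals of order five.

For (ii), take $d=1$, $G=G_1$ and $m_0=2$. In $F$ and $G$, replace each of $c_2$ and $b_2$ by a sum $N^{-1/2}(v_1^2+\dots+v_N^2)$, using two disjoint sets of new circular letters $v_i$. These sums are Wigner integrals of order two and norm one, so $F$ and $G$ become integrals of orders five and two. By the free central limit theorem, the two sums converge to free circular variables, jointly with the other letters. Thus $(F,G)$ converges in law to the free pair of Proposition \ref{p:free}.

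In both cases, take two more circular letters $\omega,\omega'$. Put $\tilde F=F$ if $n=5$, and otherwise
\[
\tilde F=F\zeta+\zeta^*F,\qquad\zeta=\omega^{n-5}.
\]
Define $\tilde G$ in the same way from $G$ and $\omega'^{\,m-m_0}$. These are self-adjoint integrals of orders $n$ and $m$. They are free in case (i), and they converge to a free pair in case (ii).

\emph{Step 2: a lower bound for the contractions.} Let $A=\tilde F^{2k}$ and $B=\tilde G^{2k}$. Then
\[
[A]_i\cont{1}[B]_j=\sum_e([D_eA]_{i-1})^*\otimes[D_eB]_{j-1},
\]
where $e$ runs over the letters common to $A$ and $B$. Consider two charges.
\begin{itemize}
\item The charge $\chi$ is $-1$ on $w$ and $d$ on $c_2,b_2$. In case (ii), this means that each $v_i$ has charge $1/2$.
\item The charge $\chi'$ is $1$ on $w$ and $d$ on $c_1$, and also $d$ on $b_2'$ in case (i).
\end{itemize}
All unrelated letters are neutral. The monomials of $A$ are $\chi$-neutral and those of $B$ are $\chi'$-neutral. So $D_eA$ has $\chi$-charge $-\chi(e)$, and $D_eB$ has $\chi'$-charge $-\chi'(e)$. The only common letter with $(\chi(e),\chi'(e))=(0,d)$ is $c_1$. Its term in the sum is therefore orthogonal to all the others, and
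\begin{equation}\label{e:lower}
\sum_{i,j\ge1}\norm{[A]_i\cont{1}[B]_j}^2\ge\norm{D_{c_1}A}_2^2\,\norm{D_{c_1}B}_2^2 .
\end{equation}

\emph{Step 3: the lower bound is positive.} By \eqref{e:SD} and \eqref{e:X},
\[
D_{c_1}F^l=\sum_{i<l}\varphi(F^iY_1)F^{l-1-i},\qquad
D_{c_1}G^l=-\sum_{i<l}\varphi(G^iY)\,p^*G^{l-1-i},
\]
where $Y=Y_2'$ in case (i) and $Y=1$ in case (ii). First let $F,G$ be the fixed polynomials of Proposition \ref{p:free}. By Lemma \ref{l:relation}, neither sequence of coefficients vanishes identically. So if $P$ is a monic polynomial of sufficiently large degree, then $D_{c_1}P(F)$ is a nonzero polynomial in $F$, and $D_{c_1}P(G)$ is $p^*$ times a nonzero polynomial in $G$. Both are nonzero.

Let $E$ be the conditional expectation onto the algebra generated by the letters other than $\omega,\omega^*$. It acts on each variable of a kernel by an orthogonal projection that fixes $c_1$, so it commutes with $D_{c_1}$. Moreover, $E(A)=P(F)$, where $P$ is monic of degree $2k$ and its coefficients are polynomials in the moments of $F$.

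This is trivial if $n=5$. If $n>5$, expand $A$ into products in which positive powers of $F$ alternate with factors $\zeta$, $\zeta^*$ or $\zeta\zeta^*$. By freeness, $E$ maps such a product to a polynomial in $F$ whose coefficient of $F^{2k}$ is the product of the traces of these factors. Only $(F\zeta\zeta^*F)^k$ contributes to that coefficient.

Hence $\norm{D_{c_1}A}_2\ge\norm{D_{c_1}P(F)}_2$, and the same argument applies to $B$. For large $k$, these lower bounds are positive in case (i) and converge to positive limits in case (ii). By \eqref{e:lower}, condition (C) fails.
\end{proof}

\begin{corollary}
Let $n,m\ge1$. Condition {\rm(C)} is equivalent to asymptotic freeness for all $L^2$-bounded sequences of self-adjoint Wigner integrals of orders $n$ and $m$ if and only if $\max(n,m)\le4$ or $\min(n,m)=1$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{t:main} and \ref{t:sharp}(ii).
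\end{proof}

\section{Sums of Wigner integrals}

By \eqref{e:cov}, free self-adjoint integrals $I_n(f)$ and $I_m(g)$ satisfy $f\cont{1}g=0$, whatever their orders. One might expect the same relation between the leading kernels of two free finite sums of integrals. We show that it fails, using the following case of the dual Lukacs property of Szpojankowski and Weso\l owski \cite[Theorem 3.2]{SW}, which builds on \cite{CC}.

\smallskip
\emph{If $V$ is free Poisson with rate $2$, $U$ has the arcsine law on $[0,1]$, and $U,V$ are free, then $V^{1/2}UV^{1/2}$ and $V^{1/2}(1-U)V^{1/2}$ are free, and both are free Poisson with rate $1$.}

\begin{theorem}\label{t:sums}
Let $s_0,s_1,s_2$ be semicircular letters and $c_1,c_2$ circular letters, all $*$-free. Put
\[
T=\tfrac12s_0^2-1,\qquad V=s_1^2+s_2^2,\qquad Z=c_1s_1+c_2s_2 .
\]
Then the self-adjoint polynomials
\[
F_\pm=(Z\pm TV)(1-T^2)(Z\pm TV)^*
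\]
are free. Both have degree $12$, and $[F_+]_{12}=[F_-]_{12}\ne0$.
\end{theorem}

\begin{proof}
The part of highest degree of both polynomials is $-\frac1{16}s_0^2Vs_0^4Vs_0^2$, which gives the last assertion.

The variable $s_0$ has the law of $2\cos\theta$, where $\theta$ has density $(1-\cos2\theta)/\pi$ on $[0,\pi]$. So $2T^2-1$ has the law of $\cos4\theta$. Since $\cos4k\theta$ has mean zero for all $k\ge1$, the variable $T^2$ has the arcsine law on $[0,1]$. The variable $V$ is free Poisson with rate $2$, and in particular it is invertible. Put
\[
a=TV^{1/2},\qquad Y=V^{1/2}(1-T^2)V^{1/2},\qquad c=ZV^{-1/2},
\]
so that $F_\pm=(c\pm a)Y(c\pm a)^*$. By the dual Lukacs property, $a^*a$ and $Y$ are free, and both are free Poisson with rate $1$. By Lemma \ref{l:rotation}, $c$ is circular and $*$-free from $\mathscr D=W^*(s_0,s_1,s_2)$.

Write $a=u|a|$ with $u$ unitary in $\mathscr D$. Then
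\[
u^*F_\pm u=(u^*c\pm|a|)\,Y\,(u^*c\pm|a|)^* .
\]
By Lemma \ref{l:rotation} applied to $c^*$, the element $u^*c$ is again circular and $*$-free from $\mathscr D$. Thus the joint law of $(F_+,F_-)$ depends only on that of $(a^*a,Y)$. This argument is valid for any $a$ and self-adjoint $Y$ that are $*$-free from $c$.

We may therefore compute the law in a model where $a$ and $c$ are circular letters and $Y=s^2$, with $s$ a semicircular letter. In this model $c_\pm=(c\pm a)/\sqrt2$ are circular letters and $F_\pm=2c_\pm s^2c_\pm^*$. Give charge one to $c_\pm$. In $F_\pm^k$, every letter other than $c_\pm$ is preceded by a monomial of charge one. Hence $D_eF_\pm^k=0$ for $e\ne c_\pm$, and Lemma \ref{l:pingpong} shows that $F_+$ and $F_-$ are free.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{l:stable}
If $u$ and $v$ are separated, then every kernel beginning with $u$ is separated from every kernel beginning with $v$.
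\end{lemma}

\begin{proof}
By symmetry, it suffices to change $u$ only. Let $u$ have order $i$, and let $u'=u\cont{q}h$ with $q<i$. Given $r\ge1$, put $r_0=\min(r,i-q)\ge1$. Integrating first over the variables shared by $u$ and $v$ gives
\[
u'^*\cont{r}v=h^*\cont{q+r-r_0}\big(u^*\cont{r_0}v\big).
\]
The norm of this kernel is at most $\norm h\,\norm{u^*\cont{r_0}v}$, which tends to zero.
\end{proof}

The next lemma is a variant of Voiculescu's proof of freeness on the full Fock space; see \cite{VDN}.

\begin{lemma}\label{l:pingpong}
Let $\mathscr A_1,\mathscr A_2$ be unital $*$-subalgebras of the von Neumann algebra generated by a finite set of letters. Suppose that, for each letter $e$, the operator $D_e$ vanishes on $\mathscr A_1$ or on $\mathscr A_2$. Then $\mathscr A_1$ and $\mathscr A_2$ are free.
\end{lemma}

\begin{proof}
Split the letters into two sets $E_1,E_2$ such that $D_e=0$ on $\mathscr A_i$ whenever $e\notin E_i$. Let $\mathscr K_i\subset L^2(\mathscr A,\varphi)$ be the closed span of the integrals $I(e\otimes h)$ with $e\in E_i$. Every centered element of $\mathscr A_i$ belongs to $\mathscr K_i$.

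Let $A\in\mathscr A_1$ be centered, and let $v=e\otimes h$ with $e\in E_2$. Since $A^*\in\mathscr K_1$, we have $[A]_j\cont{r}v=0$ for $r\ge1$. Right multiplication by $I(v)$ is continuous on $L^2$, so
\[
AI(v)=\sum_{j\ge1}I([A]_j\otimes v)\in\mathscr K_1 .
\]
As $A$ is bounded, $A\mathscr K_2\subset\mathscr K_1$. The same holds with the indices exchanged. An alternating product of centered elements therefore lies in $\mathscr K_1$ or $\mathscr K_2$, and has trace zero.
\end{proof}

The last lemma is a standard invariance property of circular systems.

\begin{lemma}\label{l:rotation}
Let $c_1,\dots,c_k$ be $*$-free standard circular variables, $*$-free from a von Neumann subalgebra $\mathscr D$. Let $(u_{ij})$ be a $k\times l$ matrix over $\mathscr D$ with $\sum_iu_{ij}^*u_{ij'}=\delta_{jj'}$. Then the $e_j=\sum_ic_iu_{ij}$ are $*$-free standard circular variables, $*$-free from $\mathscr D$.
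\end{lemma}

\begin{proof}
By the moment-cumulant formula, the trace of a word in the $c_i,c_i^*$ and elements of $\mathscr D$ is a sum over the non-crossing pairings of the circular factors. Each pairing is evaluated by removing innermost pairs successively, according to the rules
\[
c_ixc_{i'}^*\mapsto\delta_{ii'}\varphi(x),\qquad c_i^*xc_{i'}\mapsto\delta_{ii'}\varphi(x),\qquad c_ixc_{i'}\mapsto0,\qquad c_i^*xc_{i'}^*\mapsto0,
\]
where $x\in\mathscr D$. By multilinearity, words in the $e_j$ are evaluated in the same way, with
\[
e_jxe_{j'}^*\mapsto\sum_i\varphi(u_{ij}xu_{ij'}^*)=\delta_{jj'}\varphi(x),\qquad
e_j^*xe_{j'}\mapsto\varphi(x)\sum_iu_{ij}^*u_{ij'}=\delta_{jj'}\varphi(x),
\]
and zero in the other two cases. The rules are the same, so the joint distributions coincide.
\end{proof}

\end{document}
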